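# Convergence Rates of Simple Disjunctive Cuts for Convex Mixed Integer Nonlinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast single-variable disjunctive cuts converge for convex mixed-integer nonlinear programs with general integer variables. Suppose that the continuous relaxation is compact and that the $p$ integer variables lie in $[-r,r]$. We prove that every $\lceil 4pr^2/\epsilon\rceil$ rounds of cuts close half of the remaining gap to the optimal value under integrality tolerance $\epsilon$. For $p\ge2$ and $\epsilon\le 1/(16p)$, this is optimal up to an absolute constant. For feasible problems that are linear or satisfy a Slater condition, the $t$-th closure is within $O(1/t)$ of the convex hull of the feasible set, and this rate cannot be improved. Imposing an objective cutoff can be exponentially faster: a relaxation whose points are all at least $\epsilon$ from integrality is emptied by $O(p^2r^3\log(1/\epsilon))$ rounds. With no restriction on $\epsilon$, exponentially many rounds may be needed. Finally, we give a cutting plane algorithm that uses only gradient linearizations and single-variable cuts, solves $O(pr^2/\epsilon)$ linear programs per cut, and terminates for any positive tolerances.

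## 1 Introduction

This paper concerns the strength of repeated rounds of disjunctive cuts for the convex mixed integer nonlinear program

$$
\begin{aligned}
z_{\text{MINLP}}=\text{minimize}\quad & c^Tx\\
\text{subject to}\quad & g_j(x)\le0\quad\forall j\in J,\\
& x\in X,\quad x_I\in\mathbb Z^p .
\end{aligned}
\tag{MINLP}
$$

The functions $g_j:\mathbb R^n\to\mathbb R$ are convex and differentiable, $X$ is a polytope, and $I$ indexes the $p\ge1$ integer variables. We assume that $x_I\in[-r,r]^p$ on $X$ for a positive integer $r$. We write $R$ for the continuous relaxation and $S$ for the feasible set.

A *simple* disjunctive cut is an inequality valid on both sides of a disjunction $(x_i\le k\ \vee\ x_i\ge k+1)$ with $i\in I$ and $k\in\mathbb Z$. Stubbs and Mehrotra [16] extended these cuts to convex 0-1 programs. Kılınç, Linderoth, and Luedtke [14] showed how to separate them by a sequence of linear programs. They also found that one round on the binary variables closes 69% of the integrality gap, on average over 207 instances. Their separation method applies to general integer variables as well. We ask what further rounds achieve in that setting.

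For binary variables the answer is classical: $p$ rounds produce the convex hull of $S$ [2, 3, 16]. For general integer variables the process can be infinite. Owen and Mehrotra [15] proved that it converges in the limit for polytopes, and the convergence theory was extended by Del Pia and Weismantel [9] and Averkov [1]. Basu, Conforti, Di Summa, and Jiang [4] gave a polygon for which no finite number of simple cuts proves optimality. They also gave polytopes in $\mathbb R^3$ for which the number of cuts grows exponentially with the encoding length. Known guarantees of finite convergence use richer disjunctions, such as the multi-term disjunctions of Chen, Küçükyavuz, and Sen [8], or the general splits in the recent polynomial rank bound of Bhardwaj and Narayanan [5]. To our knowledge, no general rate of convergence has been proved for simple disjunctions.

In this work we establish the rate. Solvers accept a point as integral if its integer variables are within a tolerance $\epsilon$ of integers. We show that every $\lceil4pr^2/\epsilon\rceil$ rounds halve the gap to the optimal value under this tolerance. After a further logarithmic factor, the relaxation lies inside the convex hull of the accepted points. This is a counterpart of the binary theorem for general integer variables, and it does not depend on the functions $g_j$ or on the number of continuous variables. A knapsack problem with unit coefficients shows that the halving bound has the right order in $p$, $r$, and $\epsilon$ simultaneously, for $p\ge2$ and $\epsilon\le1/(16p)$.

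We then consider proofs of infeasibility, which include proofs of optimality in which an objective cutoff is added as a constraint. Here the dependence on $1/\epsilon$ drops from linear to logarithmic. It cannot be removed altogether: without it, the worst-case number of rounds lies between $\binom{\lfloor p/2\rfloor+r}{r}-1$ and $\binom{p+r}{r}-1$.

A round contains all simple cuts, so these are bounds on rank and not on running time. The analysis nevertheless leads to an algorithm. Cutting off only the optimal solution of the relaxation can converge to the wrong value (see [15] and [4, §1]), and the procedure of [15] avoids this by separating all near-optimal vertices. Our algorithm instead follows the two points returned by an unsuccessful separation problem, which are the points at which [14] takes linearizations. For any positive tolerances it terminates, after solving $O(pr^2/\epsilon)$ linear programs per cut.

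Our upper bounds use the squared norm as a measure of progress. The same measure bounds the number of convex layers of a grid [10], and the gain from one disjunction is the quadratic form of a split inequality [7].

Section 2 defines the closures and proves the basic inequality. The convergence rates are derived in §3 and the matching lower bound in §4. Objective cutoffs are treated in §5 and the algorithm in §6. Section 7 concludes.

## 2 Simple Disjunctive Closures

For a compact convex set $K$, an index $i\in I$, and $k\in\mathbb Z$, let

$$K_i^{k-}=\{x\in K\mid x_i\le k\}\quad\text{and}\quad K_i^{k+}=\{x\in K\mid x_i\ge k+1\}.$$

The *simple disjunctive closure* of $K$ is

$$\mathcal C(K)=\bigcap_{i\in I}\bigcap_{k\in\mathbb Z}\operatorname{conv}\left(K_i^{k-}\cup K_i^{k+}\right).$$

It is a compact convex subset of $K$, it is monotone in $K$, and it contains every $x\in K$ with $x_I\in\mathbb Z^p$. After $t$ rounds, the relaxation and its bound are

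$$R^t=\mathcal C^t(R)\quad\text{and}\quad z^t=\min\{c^Tx\mid x\in R^t\},$$

where a minimum over the empty set is $+\infty$.

We measure the fractionality of a point by

$$f(x)=\max_{i\in I}\operatorname{dist}(x_i,\mathbb Z).$$

For $0<\epsilon<1/2$, let $R_\epsilon=\{x\in R\mid f(x)\le\epsilon\}$ and $z_\epsilon=\min\{c^Tx\mid x\in R_\epsilon\}$. Norms and distances are Euclidean unless marked otherwise. We write $e$ for the vector of ones and $e_i$ for the $i$-th unit vector.

A fractional point that survives a round is an average of two points on opposite sides of a disjunction. A strongly convex function must be noticeably larger at one of them.

**Lemma 1.** *Let $\Psi(x)=h(x)+\eta\|x_I-u\|^2$, where $h$ is convex, $\eta>0$, and $u\in\mathbb R^p$.*

*(a) If $x$ lies on the segment $[y^-,y^+]$, then*
$$\max\{\Psi(y^-),\Psi(y^+)\}\ge\Psi(x)+\eta\,\|y^-_I-x_I\|\,\|y^+_I-x_I\|.$$

*(b) If also $y_i^-\le k<x_i<k+1\le y_i^+$ for some $i\in I$ and $k\in\mathbb Z$, then the product of the two norms is at least $(x_i-k)(k+1-x_i)\ge\frac12\operatorname{dist}(x_i,\mathbb Z)$.*

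*(c) If $x\in\mathcal C(K)$, then $\sup_K\Psi\ge\Psi(x)+\eta f(x)/2$.*

*Proof.* Write $x=\lambda y^-+(1-\lambda)y^+$. Then

$$\lambda\|y_I^--u\|^2+(1-\lambda)\|y_I^+-u\|^2-\|x_I-u\|^2=\lambda(1-\lambda)\|y_I^--y_I^+\|^2 .$$

The right-hand side equals $\|y_I^--x_I\|\,\|y_I^+-x_I\|$, so (a) follows from the convexity of $h$. For (b), bound each norm by its $i$-th coordinate. Part (c) is clear if $f(x)=0$. Otherwise apply (a) and (b) with a most fractional index $i$ and $k=\lfloor x_i\rfloor$. □

The function $f$ is not convex, but each of its convex underestimators is driven down at a uniform rate.

**Lemma 2.** *Let $K\subseteq R$ be compact and convex, and let $h$ be convex with $h\le f$ on $K$. Then for all $t\ge0$,*

$$t\,h(x)+2\|x_I\|^2\le2pr^2\quad\forall x\in\mathcal C^t(K).$$

*Proof.* The case $t=0$ holds because $x_I\in[-r,r]^p$. Assume the inequality for $t$, and let $x\in\mathcal C^{t+1}(K)$. Lemma 1(c), applied to the set $\mathcal C^t(K)$ with $\eta=2$, gives

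$$2pr^2\ge t\,h(x)+2\|x_I\|^2+f(x)\ge(t+1)h(x)+2\|x_I\|^2.\qquad\square$$

## 3 Rate of Convergence of the Closures

When $z_\epsilon$ is finite, let $\Gamma^t=\max\{z_\epsilon-z^t,0\}$ be the gap that remains after $t$ rounds. Part (ii) of the following theorem shows that the variable bounds can be replaced by the size of the region in which the relaxation is better than $z_\epsilon$.

**Theorem 1.** *Let $0<\epsilon<1/2$.*

*(i) If $z_\epsilon$ is finite, then $\Gamma^{t+N}\le\Gamma^t/2$ for all $t\ge0$, where $N=\lceil4pr^2/\epsilon\rceil$.*

*(ii) The same holds with $N=\lceil16D^2/\epsilon\rceil$, where $D\ge1$ is any bound on the diameter of $\{x_I\mid x\in R,\ c^Tx\le z_\epsilon\}$.*

*(iii) If $t\ge\lceil8pr^2/\epsilon\rceil\,\lceil\log_2(4r/\epsilon)\rceil$, then $\operatorname{conv}(S)\subseteq R^t\subseteq\operatorname{conv}(R_\epsilon)$.*

*Proof.* For (i) and (ii) we may assume that $\Gamma=\Gamma^t>0$. Let $K=R^t$ and $\ell(x)=z_\epsilon-c^Tx$. Then $\ell\le\Gamma$ on $K$, and $\ell(x)\le0$ for every $x\in K$ with $f(x)\le\epsilon$.

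(i) The function $h=\epsilon\ell/\Gamma$ satisfies $h\le f$ on $K$. By Lemma 2, $h\le2pr^2/N\le\epsilon/2$ on $R^{t+N}$. Hence $\ell\le\Gamma/2$ there.

(ii) Choose $x^0\in K$ with $\ell(x^0)=\Gamma$, and let $s(x)=\|x_I-x_I^0\|$. For $x\in K$,

$$s(x)\le\frac D\Gamma\left(\Gamma+\max\{-\ell(x),0\}\right).\tag{1}$$

If $\ell(x)\ge0$, this is the definition of $D$. Otherwise it follows by considering the point of $[x^0,x]$ at which $\ell=0$.

Put $a=D+1$ and $\eta=\Gamma/(4aD)$. Let $H(s)=s^2$ for $s\le a$ and $H(s)=2as-a^2$ for $s>a$, and define $\Psi(x)=\ell(x)+\eta H(s(x))$. Since $0\le H(s)\le2as$, inequality (1) gives

$$\ell\le\Psi\le3\Gamma/2\ \text{ on }K,\qquad \Psi\le\Gamma/2\ \text{ on }K\cap\{\ell\le0\}.$$

Let $M_m$ be the maximum of $\Psi$ over $\mathcal C^m(K)$. Suppose that $M_{m+1}>\Gamma/2$, with maximizer $x$. Then $\ell(x)>0$, so $f(x)>\epsilon$ and $s(x)\le D$. Write $x$ as a convex combination of points $y^-,y^+\in\mathcal C^m(K)$ on opposite sides of the disjunction on a most fractional index $i$, with $k=\lfloor x_i\rfloor$.

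If $\|y^\pm_I-x_I\|>1$, move $y^\pm$ toward $x$ until this distance is 1. The two points remain in $\mathcal C^m(K)$, and the product of their distances is still at least $(x_i-k)(k+1-x_i)\ge\epsilon/2$. All three points now have $s\le a$, where $\Psi=\ell+\eta s^2$. Lemma 1(a) therefore gives $M_m\ge M_{m+1}+\eta\epsilon/2$.

If $M_N>\Gamma/2$, then summing these inequalities gives $N\eta\epsilon/2<\Gamma$. This means $N<8aD/\epsilon\le16D^2/\epsilon$, a contradiction. Hence $\ell\le\Psi\le\Gamma/2$ on $R^{t+N}$.

(iii) Only the second inclusion needs proof. If $R_{\epsilon/2}=\emptyset$, then Lemma 2 with $h\equiv\epsilon/2$ gives $R^t=\emptyset$. Otherwise fix any objective $c$ and let $\mu=\epsilon/(4r)$. Repeated use of (i) with tolerance $\epsilon/2$ yields

$$z^t\ge z_{\epsilon/2}-\mu(z_{\epsilon/2}-z^0).$$

Let $x'$ and $x^0$ minimize $c^Tx$ over $R_{\epsilon/2}$ and $R$, respectively. The point $(1-\mu)x'+\mu x^0$ differs from $x'$ by at most $2r\mu=\epsilon/2$ in each integer variable, so it belongs to $R_\epsilon$. Its objective value is the right-hand side above, so $z^t\ge z_\epsilon$. Since $c$ was arbitrary and $\operatorname{conv}(R_\epsilon)$ is compact, the inclusion follows. □

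To obtain convergence to the exact hull, we need nearly integral points to be close to feasible points. That is, we need a constant $\kappa>0$ with

$$\operatorname{dist}(x,S)\le\kappa f(x)\quad\forall x\in R.\tag{2}$$

We say that (MINLP) satisfies the *Slater condition* if every nonempty slice $\{x\in R\mid x_I=v\}$, $v\in\mathbb Z^p$, contains a point at which $g_j<0$ for all $j\in J$. Linear problems satisfy it trivially.

**Theorem 2.** *Suppose that $S\ne\emptyset$. The Slater condition implies (2) for some $\kappa$. Whenever (2) holds, we have the following.*

*(i) For $t\ge1$, every point of $R^t$ is within distance $2\kappa pr^2/t$ of $\operatorname{conv}(S)$.*

*(ii) If all optimal solutions have the same integer part, then $z_{\text{MINLP}}-z^t\le C\omega^t$ for constants $C$ and $\omega<1$ that depend on the instance.*

*Proof.* There are finitely many integer points $v\in[-r,r]^p$. It suffices to prove (2) separately for each $v$, over the points $x\in R$ with $\|x_I-v\|_\infty=f(x)$.

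If the slice at $v$ is empty, then $\|x_I-v\|_\infty$ is bounded away from zero on $R$, while $\operatorname{dist}(x,S)$ is bounded. Otherwise we use Hoffman's bound [11]: the distance to the solution set of a feasible linear system is at most a constant times the largest violation. It gives $x'\in X$ with $x'_I=v$ and $\|x-x'\|=O(f(x))$. The functions $g_j$ are Lipschitz on $X$, so $g_j(x')\le O(f(x))$. Moving $x'$ toward the Slater point of the slice, by a fraction $O(f(x))$ of the way, gives a point of $S$. This proves (2).

For (i), apply Lemma 2 to $h(x)=\operatorname{dist}(x,\operatorname{conv}(S))/\kappa$.

For (ii), let $v^*$ be the optimal integer part. Choose $\gamma>0$ such that $c^Tx\ge z_{\text{MINLP}}+\gamma$ for all $x\in S$ with $x_I\ne v^*$. With $\eta=\gamma/(4pr^2)$, the function

$$\Psi(x)=z_{\text{MINLP}}-c^Tx+\eta\|x_I-v^*\|^2$$

is nonpositive on $S$. If $L>0$ is a Lipschitz constant of $\Psi$ on $R$, then (2) gives $\Psi\le L\kappa f$ on $R$. By Lemma 1(c), the maxima $M_t$ of $\Psi$ over $R^t$ satisfy $M_t\ge(1+\eta/(2L\kappa))M_{t+1}$. Finally, $z_{\text{MINLP}}-z^t\le M_t$. □

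## 4 A Matching Lower Bound

The rates in Theorems 1(i) and 2(i) are attained by a general integer version of the example of Jeroslow [12]. Let all $n=p$ variables be integer, and let

$$R=\{x\in[-r,r]^p\mid e^Tx\le b\},\qquad c=-e,\qquad 0<b\le1/2.\tag{3}$$

Here $z_{\text{MINLP}}=0$, so the gap after $t$ rounds is $-z^t$.

**Theorem 3.** *Let $p\ge2$ and $q=\lfloor p/2\rfloor$. For problem (3) and $t\ge1$,*

$$\frac{q^2r^2}{q^2r^2/b+2qr+2t}\ \le\ -z^t\ \le\ \min\left\{b,\frac{2p^2r^2}{t}\right\}.\tag{4}$$

*In particular, for $b=1/2$ the gap is $\Theta(\min\{1,p^2r^2/t\})$. For $\epsilon\le1/(16p)$ and $b=4p\epsilon$, the inequality $\Gamma^t\le\Gamma^0/2$ requires $t\ge pr^2/(720\epsilon)$.*

*Proof.* We first note that

$$e^Tx\le pf(x)\quad\forall x\in R.\tag{5}$$

This is clear if $pf(x)\ge1/2$. Otherwise the nearest integer point $v$ has $e^Tv<1$, hence $e^Tv\le0$, and (5) follows. Lemma 2 with $h=e^Tx/p$ now gives the upper bound in (4).

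For the lower bound, we place small equal fractional parts on $q$ of the coordinates. When one of them is branched on, its fractional part moves to an unused coordinate.

Call $(v,T)$ *admissible* if $v\in\mathbb Z^p\cap[-r,r]^p$, $e^Tv=0$, $T$ is a set of $q$ indices, and $v_i\le r-1$ for all $i\in T$. Let $e_T=\sum_{i\in T}e_i$, and define

$$G(v)=qr^2-\|v\|^2,\qquad D_t(v,T)=\frac{q^2r^2}{b}+2qr+2t+2\sum_{i\in T}v_i .$$

Observe that $D_t(v,T)\ge q^2r^2/b$. We prove by induction on $t$ that, for every admissible pair,

$$v+\theta e_T\in R^t\quad\text{whenever}\quad0\le\theta\le\frac{\max\{G(v),0\}}{D_t(v,T)}.\tag{6}$$

Any such $\theta$ is at most $b/q$, so (6) holds for $t=0$. If $\theta=0$, then the point is feasible and belongs to every closure.

Now let $x=v+\theta e_T$ with $0<\theta\le G(v)/D_{t+1}(v,T)$. By induction, $x\in R^t$. The only disjunctions that $x$ violates have $i\in T$ and $k=v_i$. Fix such an $i$.

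Since $G(v)>0$, fewer than $q$ coordinates of $v$ have absolute value $r$. As $p-q\ge q$, there is an index $j\notin T$ with $|v_j|\le r-1$. Put

$$T'=(T\setminus\{i\})\cup\{j\},\qquad v'=v+e_i-e_j .$$

Both $(v,T')$ and $(v',T')$ are admissible. With $\bar D=D_t(v,T')$, we have $D_t(v',T')=\bar D-2$ and

$$G(v)-G(v')=2(v_i-v_j)+2=D_{t+1}(v,T)-\bar D .$$

Consequently,

$$(1-\theta)G(v)+\theta G(v')=G(v)-\theta D_{t+1}(v,T)+\theta\bar D\ge\theta\bar D .$$

We can therefore choose $\theta^-\in[0,G(v)/\bar D]$ and $\theta^+\in[0,\max\{G(v'),0\}/\bar D]$ with $(1-\theta)\theta^-+\theta\theta^+=\theta$. By induction, the points

$$y^-=v+\theta^-e_{T'}\quad\text{and}\quad y^+=v'+\theta^+e_{T'}$$

belong to $R^t$. They satisfy $y_i^-=v_i$, $y_i^+=v_i+1$, and

$$(1-\theta)y^-+\theta y^+=v+\theta(e_i-e_j)+\theta e_{T'}=x .$$

Thus $x\in R^{t+1}$, which proves (6). Taking $v=0$ in (6) gives the lower bound in (4).

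Finally, let $b=4p\epsilon\le1/4$. We have $z^0=-b$, and $z_\epsilon\ge-p\epsilon$ by (5). Hence $\Gamma^t\le\Gamma^0/2$ implies $-z^t\le5b/8$. By (4), this requires $2b(qr+t)/(q^2r^2)\ge3/5$. Since $2b/(qr)\le1/2$ and $q\ge p/3$, we obtain $t\ge q^2r^2/(20b)\ge pr^2/(720\epsilon)$. □

The rate $1/t$ thus appears as soon as the variables take three values. Letting $b\to0$ also shows that no number of rounds depending only on $p$ and $r$ halves the exact integrality gap. A tolerance, or a constant such as $\kappa$, is necessary.

## 5 Closures with an Objective Cutoff

To prove that no solution has value at most $z$, one may add the constraint $c^Tx\le z$ and generate cuts until the relaxation is empty. We therefore study problems with $S=\emptyset$. Lemma 2 gives a bound proportional to $1/\epsilon$, where $\epsilon$ is the least fractionality of a point of $R$. The integrality of $\|x_I\|^2$ at integer points allows a much better bound.

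**Theorem 4.** *Suppose that $S=\emptyset$ and $R\ne\emptyset$, and let $\epsilon=\min_{x\in R}f(x)>0$. Then $R^t=\emptyset$ for*

$$t\ge\min\left\{2pr^2(4pr+1)\lceil\log_2(1/\epsilon)\rceil,\ \binom{p+r}{r}-1\right\}.$$

*Proof.* As long as $R^t\neq\emptyset$, let $M_t\in[0,pr^2]$ be the maximum of $\|x_I\|^2$ over $R^t$. If $v$ is a nearest integer point to $x_I$, then $\big|\|x_I\|^2-\|v\|^2\big|\le2prf(x)$. Apply Lemma 1(c) to a maximizer over $R^{t+1}$. This gives

$$M_t-M_{t+1}\ge\frac{\max\{\epsilon,\operatorname{dist}(M_{t+1},\mathbb Z)\}}{4pr}.\tag{7}$$

Let $m=\lceil\log_2(1/\epsilon)\rceil\ge1$. Subdivide $[0,pr^2]$ at all points whose distance to $\mathbb Z$ is one of $0,2^{-m},2^{-m+1},\dots,1/2$. This produces $2pr^2m$ intervals. On each interval, $\max\{\epsilon,\operatorname{dist}(\cdot,\mathbb Z)\}$ is at least the length of the interval. By (7), each interval contains at most $4pr+1$ terms of the decreasing sequence $M_0,M_1,\dots$. This proves the first bound.

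The second bound uses induction on faces, as in the analysis of Chvátal rank in the cube [6]. Let $N(p,r)$ be the worst-case number of rounds needed to empty a compact convex set that has $x_I\in[-r,r]^p$ and no point with $x_I\in\mathbb Z^p$. If $p=0$ or $r=0$, such a set is empty, so $N(p,r)=0$.

Let $F$ be one of the hyperplanes $x_i=\pm r$. If a point of $F$ is a proper convex combination of two points of $R$, then both lie in $F$. Hence $R^t\cap F\subseteq\mathcal C^t(R\cap F)$, and the latter set is empty for $t\geq N(p-1,r)$. This holds for all $2p$ hyperplanes at once, so one more round gives $x_I\in[-r+1,r-1]^p$. Therefore

$$N(p,r)\le N(p-1,r)+1+N(p,r-1),$$

and Pascal's rule yields $N(p,r)+1\le\binom{p+r}{r}$. □

Suppose that (2) holds. After the cutoff $c^Tx\le z_{\text{MINLP}}-\delta$ is added, with $\delta>0$, every remaining point has $f(x)\ge\delta/(\kappa\|c\|)$. Thus

$$O\!\left(p^2r^3\log(2+\kappa\|c\|/\delta)\right)$$

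rounds prove optimality to within $\delta$. For problem (3) with $b=1/2$ and $\delta\le1/8$, inequality (5) shows that $O(p^2r^3\log(p/\delta))$ rounds suffice with the cutoff. Without it, Theorem 3 shows that $\Omega(p^2r^2/\delta)$ rounds are necessary.

If $R$ is a rational polytope with $S=\emptyset$, then $\epsilon$ is the positive optimal value of a linear program of polynomial size. The number of rounds is then polynomial in $r$ and the encoding length.

For binary problems, $p$ rounds suffice regardless of $\epsilon$. The next theorem shows that no bound polynomial in $p$ and $r$ exists for general integer variables, even with a single equation.

**Theorem 5.** *Let $p\ge2$, $q=\lfloor p/2\rfloor$, and $R=\{x\in[-r,r]^p\mid e^Tx=b\}$ with $0<b<1$ and all variables integer. Then $S=\emptyset$, but $R^t\ne\emptyset$ whenever*

$$t\le\binom{q+r}{r}-2\quad\text{and}\quad b\le(6r)^{-t}.$$

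*Proof.* Group the first $2q$ coordinates into pairs. For $u\in\{-r,\dots,r\}^q$, let $v(u)=(u_1,-u_1,\dots,u_q,-u_q)$, with a final zero if $p$ is odd. Let $\sigma(u)$ list $|u_1|,\dots,|u_q|$ in nonincreasing order. There are $B=\binom{q+r}{r}$ possible lists. Arrange them in decreasing lexicographic order,

$$\sigma^0\succ\sigma^1\succ\dots\succ\sigma^{B-1}=0 .$$

Suppose that $\sigma(u)\prec\sigma^t$, and let $s$ be the first position at which these lists differ. Call pair $i$ *$t$-free for $u$* if $|u_i|<\sigma^t_s$. The free pairs are exactly those in positions $s,\dots,q$ of $\sigma(u)$. They satisfy $|u_i|\le r-1$, and they include every pair that minimizes $|u_i|$.

If $\sigma(u)\prec\sigma^{t+1}$, then the common prefix of $\sigma(u)$ and $\sigma^t$ is no longer than that of $\sigma(u)$ and $\sigma^{t+1}$. Hence every $(t+1)$-free pair is $t$-free.

Let $W_t$ be the set of points $v(u)+w$ such that $\sigma(u)\prec\sigma^t$, the vector $w$ is supported on the $t$-free pairs for $u$, and

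$$e^Tw=b,\qquad\|w\|_\infty\le(6r)^{-t}.$$

Then $W_{t+1}\subseteq W_t$ and $W_0\subseteq R$. We show by induction that $W_t\subseteq R^t$ for every $t$ satisfying the hypotheses. The theorem follows because $be_1\in W_t$.

Let $x=v(u)+w\in W_{t+1}$. By induction, $x\in R^t$. A disjunction violated by $x$ involves a coordinate $a$ with $w_a\ne0$, and it lies between $v(u)_a$ and $v(u)_a+\operatorname{sign}(w_a)$. The coordinate $a$ belongs to a $(t+1)$-free pair $i$. Construct $u'$ from $u$ as follows:

- Change $u_i$ by one, so that $v(u')_a=v(u)_a+\operatorname{sign}(w_a)$.
- Set the other $(t+1)$-free entries to zero.
- Leave the remaining entries unchanged.

Let $s$ be the first position at which $\sigma(u)$ and $\sigma^{t+1}$ differ. Since $|u_i'|\le\sigma_s^{t+1}$, we have

$$\sigma(u')=(\sigma_1^{t+1},\dots,\sigma_{s-1}^{t+1},|u_i'|,0,\dots,0)\preceq\sigma^{t+1}\prec\sigma^t .$$

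Some pair that is $(t+1)$-free for $u$ minimizes $|u'_j|$. This pair is $t$-free for both $u$ and $u'$. Choose one of its two coordinates, $a'\ne a$. With $\lambda=|w_a|$, define

$$y'=v(u')+be_{a'},\qquad y=v(u)+\frac{w-\lambda\,(v(u')-v(u))-\lambda be_{a'}}{1-\lambda}.$$

Then $x=(1-\lambda)y+\lambda y'$. Moreover, $y_a=v(u)_a$ and $y'_a=v(u)_a+\operatorname{sign}(w_a)$, so the two points lie on opposite sides of the disjunction.

Clearly $y'\in W_t$. The vector $y-v(u)$ has sum $b$ and is supported on pairs that are $t$-free for $u$. Since $\lambda\le(6r)^{-t-1}\le1/6$ and $\|v(u')-v(u)\|_\infty\le r$,

$$\|y-v(u)\|_\infty\le\tfrac65(r+2)(6r)^{-t-1}\le(6r)^{-t}.$$

Hence $y\in W_t$. Both points belong to $R^t$ by induction, so $x\in R^{t+1}$. □

For small enough $b$, at least $\binom{q+r}{r}-1$ rounds are needed. Together with Theorem 4, this shows that the worst case is $\Theta(p^r)$ for fixed $r$. It is exponential in $p$ when $r=p$.

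## 6 A Convergent Cut Generation Procedure

The proof of Lemma 1 indicates what to do when a fractional point cannot be cut off: move to one of the two points that generate it, and try again there.

Fix an integrality and feasibility tolerance $\epsilon\in(0,1/2)$ and an optimality tolerance $\delta>0$. Define

$$\eta=\frac{\delta}{pr^2},\qquad\tau=\frac{\eta\epsilon}{4+8pr\eta},\qquad\Psi(x)=\eta\|x_I\|^2-c^Tx,\qquad\pi(x)=(x_I,c^Tx).$$

The algorithm maintains a polytope $P\supseteq S$. Given $\bar x\in P$ and a disjunction $(i,k)$, it solves

$$\theta=\min\left\{\|\pi(x)-\pi(\bar x)\|_\infty\ \middle|\ x\in\operatorname{conv}(P_i^{k-}\cup P_i^{k+})\right\}.\tag{SEP}$$

By the extended formulation of Balas [2], this is a linear program. It differs from the separation problem of [14] in measuring distance only in the integer variables and the objective. Its primal solution expresses a minimizer $x^*$ as a convex combination of points $y^-\in P_i^{k-}$ and $y^+\in P_i^{k+}$. If $\theta>0$, its dual solution gives a vector $\alpha$ with $\|\alpha\|_1=1$ and the simple disjunctive cut

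$$\alpha^T\pi(x)\ge\alpha^T\pi(\bar x)+\theta.\tag{8}$$

We call one execution of the outer loop of Algorithm 1 a *pass*.

```
P ← X
loop
    if P = ∅ then return "infeasible"
    x̄ ← a minimizer of cᵀx over P,  z_P ← cᵀx̄
    repeat
        if g_j(x̄) > ε for some j then
            add g_j(x̄) + ∇g_j(x̄)ᵀ(x − x̄) ≤ 0 to P
        else if f(x̄) ≤ ε then
            return x̄
        else
            choose i ∈ I with dist(x̄_i, Z) = f(x̄),  k ← ⌊x̄_i⌋
            solve (SEP); if it is infeasible then return "infeasible"
            if θ > τ then add the cut (8) to P
            else x̄ ← whichever of y⁻, y⁺ has the larger value of Ψ
        end if
    until an inequality has been added to P
end loop
```

Algorithm 1: Cut generation along the solutions of the separation problem.

**Theorem 6.** *Algorithm 1 terminates. It either correctly reports infeasibility or returns $\bar x\in X$ with*

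$$f(\bar x)\le\epsilon,\qquad g_j(\bar x)\le\epsilon\ \ \forall j\in J,\qquad c^T\bar x\le z_P+\delta\le z_{\text{MINLP}}+\delta .$$

*Each pass solves at most $6pr^2/\epsilon+2$ linear programs. If $\Delta$ is the range of $c^Tx$ on $X$, then at most $(1+2r/\tau)^p(1+\Delta/\tau)$ disjunctive cuts are added in total.*

*Proof.* All added inequalities are valid for $S$. Hence reports of infeasibility are correct and $z_P\le z_{\text{MINLP}}$.

Consider a step that replaces $\bar x$, so that $\theta\le\tau$. Since $\tau\le\epsilon/8$, the minimizer $x^*$ of (SEP) satisfies $k<x_i^*<k+1$ and $\operatorname{dist}(x_i^*,\mathbb Z)\ge7\epsilon/8$. In particular, both $y^-$ and $y^+$ have positive weight. Also,

$$\Psi(x^*)\ge\Psi(\bar x)-(1+2pr\eta)\tau=\Psi(\bar x)-\eta\epsilon/4 .$$

By Lemma 1(a) and (b), the step increases $\Psi$ by at least $7\eta\epsilon/16-\eta\epsilon/4\ge\eta\epsilon/6$.

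A pass begins with $\Psi(\bar x)\ge-z_P$, and $\Psi\le\delta-z_P$ throughout $P$. It therefore makes at most $6\delta/(\eta\epsilon)=6pr^2/\epsilon$ such steps. Throughout the pass,

$$c^T\bar x=\eta\|\bar x_I\|^2-\Psi(\bar x)\le\delta+z_P .$$

It remains to bound the number of passes, for which we use Kelley's compactness argument [13]. If (8) is added at $\bar x$, then every later iterate $x$ satisfies $\|\pi(x)-\pi(\bar x)\|_\infty>\tau$. The image $\pi(X)$ lies in a box with $p$ sides of length $2r$ and one side of length $\Delta$. This gives the stated bound on the number of disjunctive cuts.

Likewise, let $L>0$ bound all $\|\nabla g_j\|$ on $X$. If a linearization is added at $\bar x$, then every later iterate is at distance greater than $\epsilon/L$ from $\bar x$. Since $X$ is compact, this happens finitely often. □

If $S\ne\emptyset$ and the tolerances tend to zero, then every limit point of the returned solutions is feasible and optimal. The final bounds $z_P$ therefore converge to $z_{\text{MINLP}}$. No constraint qualification is needed.

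## 7 Conclusion

We have shown that simple disjunctive cuts halve the gap to the tolerance-$\epsilon$ optimum of a bounded convex MINLP in $O(pr^2/\epsilon)$ rounds, and that this order is exact for $p\ge2$ and $\epsilon\le1/(16p)$. Under the Slater condition, feasible problems converge to the exact hull at the optimal rate $1/t$, and an objective cutoff makes the number of rounds logarithmic in the accuracy. The same analysis gives a terminating cutting plane algorithm that requires only linear programs.

Some questions remain. We do not know whether the logarithmic factor in Theorem 1(iii) is necessary, or whether the factor $p^2r^3$ in Theorem 4 can be reduced. Our lower bounds apply to unstrengthened simple cuts; a single rounding cut solves problem (3). Finally, the bound on the total number of cuts in Algorithm 1 is exponential in $p$, and we have not tested the algorithm computationally.

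## References

[1] G. Averkov. On finite generation and infinite convergence of generalized closures from the theory of cutting planes. arXiv:1106.1526, 2011.

[2] E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.

[3] E. Balas, S. Ceria, and G. Cornuéjols. A lift-and-project cutting plane algorithm for mixed 0-1 programs. *Mathematical Programming*, 58:295–324, 1993.

[4] A. Basu, M. Conforti, M. Di Summa, and H. Jiang. Complexity of branch-and-bound and cutting planes in mixed-integer optimization. arXiv:2003.05023, 2020.

[5] A. Bhardwaj and V. Narayanan. A polynomial bound on split rank. arXiv:2611.16231, 2026.

[6] A. Bockmayr, F. Eisenbrand, M. Hartmann, and A. S. Schulz. On the Chvátal rank of polytopes in the 0/1 cube. *Discrete Applied Mathematics*, 98:21–27, 1999.

[7] S. Burer and A. N. Letchford. Unbounded convex sets for non-convex mixed-integer quadratic programming. *Mathematical Programming*, 143:231–256, 2014.

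[8] B. Chen, S. Küçükyavuz, and S. Sen. Finite disjunctive programming characterizations for general mixed-integer linear programs. *Operations Research*, 59:202–210, 2011.

[9] A. Del Pia and R. Weismantel. On convergence in mixed integer programming. *Mathematical Programming*, 135:397–412, 2012.

[10] T. Dillon and N. Varadarajan. Explicit bounds for the layer number of the grid. arXiv preprint, 2023.

[11] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[12] R. G. Jeroslow. Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming*, 6:105–109, 1974.

[13] J. E. Kelley. The cutting-plane method for solving convex programs. *Journal of the SIAM*, 8:703–712, 1960.

[14] M. Kılınç, J. Linderoth, and J. Luedtke. Effective separation of disjunctive cuts for convex mixed integer nonlinear programs. Technical Report 1681, Computer Sciences Department, University of Wisconsin-Madison, 2010.

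[15] J. H. Owen and S. Mehrotra. A disjunctive cutting plane procedure for general mixed-integer linear programs. *Mathematical Programming*, 89:437–448, 2001.

[16] R. Stubbs and S. Mehrotra. A branch-and-cut method for 0-1 mixed convex programming. *Mathematical Programming*, 86:515–532, 1999.
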